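# A SHORT PROOF OF TWO TURNPIKE RESULTS FOR DYNAMIC DISCRETE TIME ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Zaslavski's two turnpike theorems for discrete-time zero-sum games on compact metric spaces. They concern the class of continuous objective functions having a stationary saddle point from which neither player can gain more than a bounded amount over any horizon. In this class the asymptotic turnpike property is generic, and it implies a finite-horizon turnpike property that survives small perturbations within the class. The proof rests on one lemma about deleting a block of bounded length from a path. It also shows that the size of the permitted perturbation does not depend on the optimality error, and that the time spent away from the turnpike grows at most linearly with this error.

*2010 Mathematics Subject Classification.* 49J99, 91A05, 91A25.

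*Key words and phrases.* Approximate solution, cycle deletion, turnpike property, zero-sum game.

## 1. Introduction

A turnpike theorem says that nearly optimal trajectories on a long time interval stay close to a fixed state most of the time. Such theorems originate in mathematical economics [5] and are now part of optimal control and game theory [4, 8]. For discrete-time zero-sum games, Zaslavski obtained them first under convexity-concavity assumptions [7, 9] and then, in [11], without these assumptions. A related stability result for one player appears in [10].

The purpose of this paper is to simplify the proofs of the two main results of [11], Theorems 1.8 and 1.9. We keep their hypotheses and use no result of [11].

Let $(X,\rho_X)$ and $(Y,\rho_Y)$ be nonempty compact metric spaces, and let $\|\cdot\|$ denote the supremum norm. A continuous function $f:X\times X\times Y\times Y\to\mathbb R$ defines a game on each interval $[0,T]$, where $T$ is a natural number. The players choose $\{x_i\}_{i=0}^T\subset X$ and $\{y_i\}_{i=0}^T\subset Y$, and the first pays the second $\sum_{i=0}^{T-1}f(x_i,x_{i+1},y_i,y_{i+1})$.

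For $M\ge0$, the pair $\{x_i\}_{i=0}^T,\{y_i\}_{i=0}^T$ is *$(f,M)$-good* if

$$
\sum_{i=0}^{T-1}f(x_i,x_{i+1},y'_i,y'_{i+1})-M\le\sum_{i=0}^{T-1}f(x_i,x_{i+1},y_i,y_{i+1})\le\sum_{i=0}^{T-1}f(x'_i,x'_{i+1},y_i,y_{i+1})+M \tag{1.1}
$$

whenever $\{x'_i\}_{i=0}^T\subset X$ has the same endpoints as $\{x_i\}_{i=0}^T$ and $\{y'_i\}_{i=0}^T\subset Y$ has the same endpoints as $\{y_i\}_{i=0}^T$.

Write $S(f)$ for the set of points $(\bar x,\bar y)\in X\times Y$ such that

$$
f(\bar x,\bar x,y,y)\le f(\bar x,\bar x,\bar y,\bar y)\le f(x,x,\bar y,\bar y)\qquad(x\in X,\ y\in Y). \tag{1.2}
$$

The class $\mathcal A$ consists of the continuous functions $f$ for which there are $(x_f,y_f)\in S(f)$ and $c_f>0$ such that, with $\mu_f=f(x_f,x_f,y_f,y_f)$,

$$
\sum_{i=0}^{T-1}f(x_i,x_{i+1},y_f,y_f)-T\mu_f\ge-c_f,\qquad T\mu_f-\sum_{i=0}^{T-1}f(x_f,x_f,y_i,y_{i+1})\ge-c_f \tag{1.3}
$$

for all $T\ge1$ and all sequences in $X$ and $Y$. We fix such $x_f,y_f,c_f$ for every $f\in\mathcal A$, and give $\mathcal A$ the metric $\|f-g\|$.

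A function $f\in\mathcal A$ has the *asymptotic turnpike property* (ATP) if the following two conditions hold:

(i) $S(f)=\{(x_f,y_f)\}$;

(ii) if $\{x_i\}_{i=0}^\infty\subset X$ and $\{y_i\}_{i=0}^\infty\subset Y$ are such that both left-hand sides in (1.3) are bounded above as functions of $T$, then $x_i\to x_f$ and $y_i\to y_f$.

Because of (i), this property does not depend on the choice of $(x_f,y_f)$.

We prove the following results.

**Theorem 1.1.** *Let $f\in\mathcal A$ have (ATP) and let $\epsilon>0$. There are $\delta,\kappa>0$ with the following property. If $g\in\mathcal A$, $\|g-f\|\le\delta$, $M\ge0$, $T\ge1$, and the pair $\{x_i\}_{i=0}^T,\{y_i\}_{i=0}^T$ is $(g,M)$-good, then*

$$
\operatorname{Card}\{i\in\{0,\dots,T\}:\ \rho_X(x_i,x_f)>\epsilon\ \text{ or }\ \rho_Y(y_i,y_f)>\epsilon\}\le\frac{2M+12(\|f\|+1)}{\kappa}. \tag{1.4}
$$

**Corollary 1.2** ([11, Theorem 1.8]). *Let $f\in\mathcal A$ have (ATP) and let $M,\epsilon>0$. There are $\delta>0$ and natural numbers $l,Q$ with the following property. If $g\in\mathcal A$, $\|g-f\|\le\delta$, $T>Ql$, and the pair $\{x_i\}_{i=0}^T,\{y_i\}_{i=0}^T$ is $(g,M)$-good, then the indices counted in (1.4) are covered by $q$ intervals $[a_j,b_j]\subset[0,T]$ with integer endpoints, where $1\le q\le Q$ and $0\le b_j-a_j\le l$.*

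**Theorem 1.3.** *The set of all $f\in\mathcal A$ having (ATP) is a countable intersection of open everywhere dense subsets of $\mathcal A$.*

In [11] the number $\delta$ is allowed to depend on $M$, whereas in Theorem 1.1 neither $\delta$ nor $\kappa$ does. Theorem 1.3 contains [11, Theorem 1.9], which asserts that the set in question includes such an intersection.

The difficulty in Theorem 1.1 is that replacing $f$ by $g$ may change a payoff by $T\|f-g\|$, and $T$ is unbounded. In [11] this is overcome by a chain of twenty-two lemmas. They introduce a value function for each player, transfer successive turnpike statements from $f$ to $g$, and divide a trajectory into nearly optimal pieces.

We combine the two players into a single cost and prove one local statement about $f$ alone. If a path starts and ends at the turnpike and strays from it, then deleting a suitable block of bounded length lowers the cost by a fixed amount. This statement involves a bounded number of terms, so it persists for $g$ near $f$. Closed paths have nonnegative cost, so repeated deletion gives (1.4).

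Several ingredients are borrowed. Proposition 2.1, the continuity assertion of Proposition 2.2, and the perturbation in Section 5 are variants of Proposition 5.1, Lemma 8.1 and Lemma 10.1 of [11]. The first two steps in the proof of Lemma 3.1 adapt the concatenation and compactness ideas of [11, Lemmas 8.14 and 8.2]. The combined cost is a gap function of Nikaidô–Isoda type [6], and removing cycles from a path is a classical device for finite weighted graphs [1, 3]. For a fixed cost, counting estimates like (1.4) are usually derived from strict dissipativity [2], and strict subsolutions in discrete weak KAM theory [12] are closely related to its storage functions. No such function has to be constructed here.

Section 2 introduces the combined cost and Section 3 contains the deletion argument. Theorem 1.1 and its corollary are proved in Section 4, and Theorem 1.3 in Section 5.

## 2. Good pairs of sequences

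Let $Z=X\times Y$, with the metric $\rho((x,y),(x',y'))=\max\{\rho_X(x,x'),\rho_Y(y,y')\}$. For $g\in\mathcal A$ put $p_g=(x_g,y_g)$ and

$$
L_g\big((x,y),(x',y')\big)=g(x,x',y_g,y_g)-g(x_g,x_g,y,y').
$$

This function is continuous on $Z\times Z$, with $\|L_g\|\le2\|g\|$ and $L_g(p_g,p_g)=0$.

A *path* is a finite sequence $w=(z_0,\dots,z_T)$ in $Z$ with $T\ge1$. Its *cost* is

$$
L_g(w)=L_g(z_0,\dots,z_T)=\sum_{i=0}^{T-1}L_g(z_i,z_{i+1}).
$$

This is the sum of the two left-hand sides of (1.3), written for $g$. Hence

$$
L_g(w)\ge-2c_g\quad\text{for every path }w. \tag{2.1}
$$

If $z_0=z_T$, we may run through $w$ any number $k$ of times, so $kL_g(w)\ge-2c_g$ for all $k$. Therefore

$$
L_g(w)\ge0\quad\text{whenever }z_0=z_T. \tag{2.2}
$$

An infinite sequence $\{z_i\}_{i=0}^\infty\subset Z$ has *bounded $L_g$-cost* if $\sup_T L_g(z_0,\dots,z_T)<\infty$.

**Proposition 2.1.** *Let $g\in\mathcal A$, let the pair $\{x_i\}_{i=0}^T,\{y_i\}_{i=0}^T$ be $(g,M)$-good, and let $z_i=(x_i,y_i)$. Then $L_g(z_0,\dots,z_T)\le2M+8\|g\|$.*

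*Proof.* Apply (1.1) to $g$ with $x'_i=x_g$ and $y'_i=y_g$ for $0<i<T$. This gives

$$
\sum_{i=0}^{T-1}g(x_i,x_{i+1},y'_i,y'_{i+1})-\sum_{i=0}^{T-1}g(x'_i,x'_{i+1},y_i,y_{i+1})\le2M.
$$

Replacing the endpoints of the primed sequences by $x_g$ and $y_g$ as well turns the left-hand side into $L_g(z_0,\dots,z_T)$. This changes at most four terms, each by at most $2\|g\|$. ∎

**Proposition 2.2.** *A function $f\in\mathcal A$ has (ATP) if and only if every sequence of bounded $L_f$-cost converges to $p_f$. In that case $p_g\to p_f$ and $\|L_g-L_f\|\to0$ as $g\to f$ in $\mathcal A$.*

*Proof.* The two left-hand sides in (1.3) are bounded below, so their sum is bounded above exactly when both of them are. The stated condition is therefore equivalent to (ii).

It also implies (i). If $z=(x,y)\in S(f)$, then

$$
f(x,x,y_f,y_f)\le f(x,x,y,y)\le f(x_f,x_f,y,y),
$$

so $L_f(z,z)\le0$. The constant sequence $z$ thus has bounded cost, and $z=p_f$.

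Now let $f$ have (ATP) and let $g_k\to f$ in $\mathcal A$. Passing to the limit in (1.2) shows that every cluster point of $\{p_{g_k}\}$ lies in $S(f)=\{p_f\}$. Since $Z$ is compact, $p_{g_k}\to p_f$. The uniform continuity of $f$ then gives $\|L_{g_k}-L_f\|\to0$. ∎

## 3. Auxiliary results

Fix $f\in\mathcal A$ with (ATP) and $\epsilon>0$, and write $L=L_f$ and $p=p_f$. Call a point $z$ *distant* if $\rho(z,p)>\epsilon$. For a path $w=(z_0,\dots,z_T)$, let $N(w)$ be the number of indices $i$ for which $z_i$ is distant. A *loop* is a path that starts and ends at $p$.

**Lemma 3.1.** *There are $\eta>0$ and a natural number $n$ such that every loop $w=(z_0,\dots,z_T)$ with $N(w)\ge1$ has indices $a<b$ satisfying $b-a\le n+1$ and*

$$
L(z_a,z_{a+1},\dots,z_b)-L(z_a,z_b)\ge\eta. \tag{3.1}
$$

*Proof. Step 1: the choice of $\eta$.* There is $\eta\in(0,1]$ such that

$$
L(w)\ge4\eta\quad\text{for every loop }w\text{ with }N(w)\ge1. \tag{3.2}
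$$

Otherwise, choose loops $w_1,w_2,\dots$ with $N(w_k)\ge1$ and $L(w_k)<2^{-k}$, and join them into one infinite sequence. At the end of each $w_k$ the accumulated cost is less than $1$. By (2.1), it is therefore at most $1+2c_f$ at every earlier time. So the sequence has bounded cost and infinitely many distant terms, contrary to Proposition 2.2.

*Step 2: the choice of $n$.* Take $r\in(0,\epsilon)$ so small that $L$ changes by at most $\eta$ when each of its two arguments moves by less than $r$. Let $U$ be the open ball with center $p$ and radius $r$.

No sequence in $Z\setminus U$ converges to $p$, so by Proposition 2.2 none has bounded cost. The open sets

$$
\big\{\{z_i\}_{i=0}^\infty:\ L(z_0,\dots,z_m)>\|L\|+1\big\},\qquad m=1,2,\dots,
$$

thus cover the compact product space of all sequences in $Z\setminus U$. A finite subcover gives $n$ such that

$$
\text{every path with }n\text{ steps in }Z\setminus U\text{ has an initial segment of cost greater than }\|L\|+1. \tag{3.3}
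$$

*Step 3: the choice of $a$ and $b$.* Let $w$ be a loop with a distant term $z_t$. Then $z_t\notin U$, while $z_0,z_T\in U$. Let $s$ be the last index before $t$, and $s'$ the first index after $t$, at which $w$ lies in $U$.

If $s'-s\le n+1$, take $a=s$ and $b=s'$. The loop $(p,z_{a+1},\dots,z_{b-1},p)$ contains $z_t$. By (3.2) and the choice of $r$,

$$
L(z_a,\dots,z_b)\ge4\eta-2\eta,\qquad L(z_a,z_b)\le L(p,p)+\eta=\eta,
$$

and (3.1) follows.

If $s'-s\ge n+2$, the path $(z_{s+1},\dots,z_{s+n+1})$ lies in $Z\setminus U$. By (3.3) it has an initial segment $(z_a,\dots,z_b)$ of cost greater than $\|L\|+1\ge L(z_a,z_b)+\eta$. Again (3.1) holds. ∎

**Lemma 3.2.** *There are $\delta\in(0,1]$ and $\kappa>0$ such that, for every $g\in\mathcal A$ with $\|g-f\|\le\delta$ and every path $w$,*

$$
\kappa N(w)\le L_g(w)+4\|g\|. \tag{3.4}
$$

*Proof.* Take $\eta$ and $n$ from Lemma 3.1 and put $\kappa=\eta/(2n+2)$. By Proposition 2.2 there is $\delta\in(0,1]$ such that $\|L_g-L\|\le\kappa$ whenever $g\in\mathcal A$ and $\|g-f\|\le\delta$. Fix such a $g$.

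We show by induction on the number of steps that $\kappa N(w)\le L_g(w)$ for every loop $w$. If $N(w)=0$, as is the case for the one-step loop, this follows from (2.2), which holds for closed paths based at any point.

If $N(w)\ge1$, take $a<b$ from Lemma 3.1. Since $\eta>0$, we have $b\ge a+2$. Deleting $z_{a+1},\dots,z_{b-1}$ therefore leaves a shorter loop $w'$, and $N(w)\le N(w')+n$. The left-hand side of (3.1) involves at most $n+2$ values of $L$, so

$$
L_g(w)-L_g(w')=L_g(z_a,\dots,z_b)-L_g(z_a,z_b)\ge\eta-(n+2)\kappa=n\kappa.
$$

By the induction hypothesis, $L_g(w)\ge\kappa N(w')+n\kappa\ge\kappa N(w)$.

Finally, any path becomes a loop when $p$ is added at both ends. This leaves $N$ unchanged and raises the cost by at most $2\|L_g\|\le4\|g\|$, which proves (3.4). ∎

## 4. Proof of Theorem 1.1

Take $\delta$ and $\kappa$ from Lemma 3.2. Let $g\in\mathcal A$ satisfy $\|g-f\|\le\delta$, and let $w$ be the path $z_i=(x_i,y_i)$ formed by a $(g,M)$-good pair. The left-hand side of (1.4) is $N(w)$. By (3.4) and Proposition 2.1,

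$$
\kappa N(w)\le2M+12\|g\|\le2M+12(\|f\|+1).
$$

This proves Theorem 1.1. ∎

For Corollary 1.2, take $l=1$ and any natural number $Q$ not less than the right-hand side of (1.4). Cover each counted index $i$ by the interval $[i,i]$. If there is no such index, use the single interval $[0,0]$. ∎

## 5. Proof of Theorem 1.3

Let $\mathcal E$ be the set of all functions in $\mathcal A$ having (ATP).

We first show that $\mathcal E$ is dense. Given $f\in\mathcal A$ and $r>0$, put

$$
h(x,x',y,y')=f(x,x',y,y')+r\rho_X(x,x_f)-r\rho_Y(y,y_f).
$$

Then $h$ satisfies (1.2) and (1.3) with the point $p_f$ and the constant $c_f$, so $h\in\mathcal A$. Since (ATP) does not depend on the choice of the point, we may check it with $p_h=p_f$. We have $L_h(z,z')\ge L_f(z,z')+r\rho(z,p_f)$, and so by (2.1)

$$
L_h(z_0,\dots,z_T)\ge-2c_f+r\sum_{i=0}^{T-1}\rho(z_i,p_f).
$$

Hence every sequence of bounded $L_h$-cost converges to $p_f$, and $h\in\mathcal E$ by Proposition 2.2. As $r\to0$ we have $h\to f$, which proves density.

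For a natural number $k$, let $\mathcal G_k$ be the set of all $g\in\mathcal A$ such that every sequence of bounded $L_g$-cost satisfies $\limsup_{i\to\infty}\rho(z_i,p_g)\le1/k$. By Proposition 2.2, $\mathcal E=\bigcap_k\mathcal G_k$.

Let $f\in\mathcal E$ and $\epsilon=1/(2k)$, and let $g\in\mathcal A$ be sufficiently close to $f$. By Proposition 2.2, $\rho(p_g,p_f)\le\epsilon$. By Lemma 3.2, a sequence of bounded $L_g$-cost has only finitely many terms with $\rho(z_i,p_f)>\epsilon$. Thus $g\in\mathcal G_k$, so $f$ is an interior point of $\mathcal G_k$ in $\mathcal A$. Consequently

$$
\mathcal E=\bigcap_{k=1}^\infty\operatorname{int}\mathcal G_k.
$$

Each of these open sets contains $\mathcal E$ and is therefore dense. This proves Theorem 1.3. ∎
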